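# The Embedding Dimension Required for Robustness of Deep Sets and Janossy Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds on the embedding dimension of Deep Sets and Janossy pooling are proved by finding two inputs that the encoder confuses. Such a pair need not affect the error on a data distribution. We ask what fraction of the data is lost when predictions must also survive small perturbations. Consider two classes of clouds of $n$ points in $\mathbb R^d$, and let every coordinate be perturbed by at most $\lambda$ times the distance between the classes. We show that Deep Sets needs embedding dimension of order $1+\lambda nd$ to beat chance by a constant, and that this much suffices. Janossy pooling of fixed arity saves at most a polylogarithmic factor when $n\gtrsim\log(nd)$. For a fixed embedding dimension $M\le d(n-1)-3$, the optimal robust error of Deep Sets is of order $\lambda^{\lceil M/2\rceil}$. For indexed Deep Sets with $M$ even we find the exact limit: if $n\to\infty$ and $2\lambda nd\to\tau$, the optimal robust error tends to $\frac12\Pr[\mathrm{Poisson}(\tau)\ge M/2]$.

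## 1 Introduction

Networks for point clouds often compress their input into a single vector by summation. Let $K=[0,1]^d$ and $\mathbf X=(\mathbf x_1,\dots,\mathbf x_n)\in K^n$. A $k$-ary Janossy network [17] with embedding (or latent) dimension $M$ computes

$$f(\mathbf X)=\rho\Big(\sum_{1\le i_1,\dots,i_k\le n}\phi(\mathbf x_{i_1},\dots,\mathbf x_{i_k})\Big),$$

where $\phi:K^k\to\mathbb R^M$ and $\rho:\mathbb R^M\to\mathbb R$ are continuous. The case $k=1$ is Deep Sets [22]. In the *indexed* variant of Syed, Nambiar and Siegel [19], each tuple of indices has its own encoder $\phi_{i_1,\dots,i_k}$.

Much is known about the least dimension $M_{\rm univ}$ at which these networks approximate every continuous invariant function uniformly. For Deep Sets it equals $n$ when $d=1$ [20], and it is at most $2nd+1$ in general [6]. The Borsuk–Ulam argument of [19] gives $M_{\rm univ}\ge d(n-1)$ for Deep Sets, and a bound of order $(d(n-k))^{1/k}$ for arity $k$. It produces disjoint compact sets $E^+,E^-$ such that every narrow encoder identifies some point of $E^+$ with some point of $E^-$.

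This leaves open how many inputs the obstruction affects. For ordinary classification error, the answer is essentially none. One can quantize the points, hash the result into one real number, and make the transitions between cells as thin as desired. Kvalheim and Sontag [11] prove a result in this spirit for autoencoders. However, an input close to a thin transition can be pushed into it. We therefore measure error in the adversarial sense of [15], on separated classes as in [21]. Throughout, $\|\cdot\|$ is the maximum norm over all coordinates.

**Definition 1.** A *task with margin* $h>0$ consists of nonempty compact sets $E^+,E^-\subset K^n$ at distance at least $h$, and a Borel probability measure $\mu$ on $E^+\cup E^-$. It is *invariant* if $E^+$, $E^-$ and $\mu$ are permutation invariant. Put $y=\pm1$ on $E^\pm$. The *robust error* of $f$ at radius $r$ is

$$\operatorname{err}_r(f)=\mu\{\mathbf X:\ y(\mathbf X)f(\mathbf X')\le0\text{ for some }\mathbf X'\in K^n\text{ with }\|\mathbf X'-\mathbf X\|\le r\}.$$

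**Definition 2.** Let

$$R_k(M,\lambda)=\sup_{\text{tasks}}\ \inf_f\ \operatorname{err}_{\lambda h}(f).$$

The supremum is over all $h>0$ and all invariant tasks with margin $h$. The infimum is over $k$-ary Janossy networks with embedding dimension $M$. Define $R_k^{\rm ind}$ in the same way, using all tasks and indexed networks. Let $M_{\rm rob}(k,\lambda,\delta)$ be the least $M\ge1$ with $R_k(M,\lambda)\le\delta$. The dependence on $d$ and $n$ is suppressed.

The encoder may depend on the task, and its size and Lipschitz constant are unrestricted. We assume throughout that $n\ge2$ and $0<\lambda<1/4$, and we write

$$a=\lceil M/2\rceil .$$

Every task has a continuous classifier with zero robust error, so these quantities measure a loss caused by the pooling alone. This distinguishes our question from bounds that apply to all classifiers [8], bounds on parameter counts [4], and bounds for set networks with noisy sums [2]. Lui et al. [13] use waist inequalities to limit the retrieval precision of continuous dimension reduction. We know of no earlier estimate of robust error in terms of the pooled dimension. Table 1 places our bounds beside those for universality.

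| Work | Setting | Upper bound | Lower bound |
|---|---|---|---|
| Wagstaff et al. [20] | $d=1$, $k=1$ | $M_{\rm univ}\le n$ | $M_{\rm univ}\ge n$ |
| Dym–Gortler [6] | $k=1$ | $M_{\rm univ}\le2nd+1$ | – |
| Syed et al. [19] | $k=1$ | – | $M_{\rm univ}\ge d(n-1)$ |
| Syed et al. [19] | $k\ge1$ | – | $M_{\rm univ}\gtrsim_k(d(n-k))^{1/k}$ |
| **This paper** | $k=1$ | $M_{\rm rob}\le\lceil8\lambda nd/\delta\rceil$ | $M_{\rm rob}\ge(\frac12-\delta)\lambda nd$ |
| **This paper** | $k\ge2$, $n\gtrsim\log(nd)$ | $M_{\rm rob}\le\lceil8\lambda nd/\delta\rceil$ | $M_{\rm rob}\gtrsim_{k,\delta}\lambda nd/\log^{k-1}(nd)$ |

*Table 1: The embedding dimension needed for uniform approximation, and for robust error at most $\delta<1/2$.*

### 1.1 Our Contributions

Our lower bounds rest on a comparison. Perturbing all coordinates slightly is at least as harmful as moving a random fraction, about $2\lambda$, of the coordinates across the whole margin. Topological obstructions can then be applied to the resulting large faces.

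1. **The threshold.** Corollary 1 shows that $M_{\rm rob}(1,\lambda,\delta)\asymp_\delta1+\lambda nd$ for each $\delta\in(0,1/2)$. Far below this dimension, the obstruction affects almost half of the data. Any fixed arity has the same threshold up to logarithmic factors, provided $n\gtrsim\log(nd)$.

2. **The rate.** For fixed $d$, $n$ and $M\le d(n-1)-3$, Corollary 2 gives
$$R_1(M,\lambda)\asymp\lambda^{\lceil M/2\rceil}.$$
Each additional power of $\lambda$ costs two latent dimensions. For indexed Deep Sets, Theorem 2 also gives the dependence on $d$, $n$ and $M$.

3. **An exact limit.** Theorem 3 shows that for even $M$, as $n\to\infty$ with $2\lambda nd\to\tau$,
$$R_1^{\rm ind}(M,\lambda)\longrightarrow\tfrac12\Pr[\mathrm{Poisson}(\tau)\ge M/2].$$

## 2 Upper bounds from partitions of unity

We begin with the constructions, which explain the number $M/2$. Suppose an input is quantized and $j$ of its coordinates lie near cell boundaries. Its perturbations then trace out a $j$-dimensional set of codes, and such sets can be kept apart in $\mathbb R^{2j+1}$.

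Fix a task with margin $h$ and let $r=\lambda h$. For compact $P\subset K^n$, let $P_r$ be its closed $r$-neighborhood in $K^n$. Call a finite continuous partition of unity $\beta=(\beta_v)_{v\in V}$ on $K$ *fine* if each set $\{\beta_v>0\}$ has diameter less than $h-2r$. Given fine partitions, we use one of the maps

$$H(\mathbf X)=(\beta^1(\mathbf x_1),\dots,\beta^n(\mathbf x_n))\qquad\text{or}\qquad H(\mathbf X)=\sum_{i=1}^n\beta(\mathbf x_i).\tag{1}$$

The first is an indexed Deep Sets encoder. The second is a Deep Sets encoder, and is used only for invariant tasks.

**Lemma 1 (Compressing a histogram).** Let $H$ be as in (1), with values in $\mathbb R^\nu$, and let $Z\subset\mathbb R^\nu$ be semialgebraic of dimension at most $a-1$.

(i) The sets $H(E^+_r)$ and $H(E^-_r)$ are disjoint.

(ii) Some linear map $A:\mathbb R^\nu\to\mathbb R^{2a-1}$ is injective on $Z$.

(iii) If $G\subset E^+\cup E^-$ is compact and $H(G_r)\subset Z$, then some network $\rho\circ AH$ has robust error at most $1-\mu(G)$.

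*Proof.* (i) Suppose $H(\mathbf X')=H(\mathbf Y')$ with $\mathbf X'\in E^+_r$ and $\mathbf Y'\in E^-_r$. For the first map, fineness gives $\|\mathbf X'-\mathbf Y'\|<h-2r$, which contradicts the margin. For the second map, write $(H_v)$ for the common value. The matrix

$$P_{ij}=\sum_{v:\,H_v>0}\frac{\beta_v(\mathbf x_i')\,\beta_v(\mathbf y_j')}{H_v}$$

is doubly stochastic. By Birkhoff's theorem, some permutation $\sigma$ has $P_{i\sigma(i)}>0$ for all $i$. Then $\|\mathbf x_i'-\mathbf y'_{\sigma(i)}\|<h-2r$ for all $i$. As $E^-$ is invariant, this again contradicts the margin.

(ii) This is a standard dimension count, as in [6]. The set $W=(Z-Z)\setminus\{0\}$ has dimension at most $2a-2$. The pairs $(A,w)$ with $w\in W$ and $Aw=0$ therefore form a semialgebraic set of dimension at most

$$2a-2+(2a-1)(\nu-1)<(2a-1)\nu .$$

So some $A$ occurs in no such pair.

(iii) By (i) and (ii), the compact sets $AH((G\cap E^\pm)_r)$ are disjoint. Take a continuous $\rho$ equal to $\pm1$ on them. ∎

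We apply the lemma to randomly shifted grids, a device familiar from approximation algorithms [9].

**Proposition 1 (Upper bounds).** Let $p=2\lambda/(1-2\lambda)$.

(i) $R_1^{\rm ind}(M,\lambda)\le\Pr[\mathrm{Bin}(nd,p)\ge a]$.

(ii) If $M$ is even, then $R_1^{\rm ind}(M,\lambda)\le\frac12\Pr[\mathrm{Bin}(nd,p)\ge a]$.

(iii) $R_1(M,\lambda)\le8\lambda nd/M$.

(iv) If $M\le nd$, then $R_1(M,\lambda)\le(C_d\lambda n/M)^a$, where $C_d=261\cdot49^d$.

*Proof.* Take a small $\varepsilon>0$, and put $g=h-2r-3\varepsilon$ and $p'=(2r+4\varepsilon)/g$. Then $p'<1$, and $p'\to p$ as $\varepsilon\to0$.

Give each of the $nd$ coordinates a set of *walls* $\theta+g\mathbb Z$. Replace the indicators of the intervals between walls by a continuous partition of unity, interpolating linearly within distance $\varepsilon$ of each wall. Taking products over the $d$ coordinates of $\mathbf x_i$ gives a partition $\beta^i$. It is fine because $g+2\varepsilon<h-2r$.

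Let $U\subset K^n$ consist of the inputs with at most $a-1$ coordinates at distance less than $\varepsilon$ from their walls. Then $H(U)$ lies in a finite union $Z$ of polynomial images of $[0,1]^{a-1}$.

Call a coordinate *exposed* if its distance from its walls is less than $r+2\varepsilon$. Let $G$ be the compact set of points of $E^+\cup E^-$ with at most $a-1$ exposed coordinates. Then $G_r\subset U$, so Lemma 1 gives error at most $1-\mu(G)$ in dimension $2a-1\le M$.

(i) Choose the $nd$ shifts $\theta$ independently and uniformly in $[0,g)$. For each fixed input, the number of exposed coordinates is $\mathrm{Bin}(nd,p')$. By Fubini's theorem, some choice of shifts has $1-\mu(G)\le\Pr[\mathrm{Bin}(nd,p')\ge a]$. Let $\varepsilon\to0$.

(ii) Now $M=2a$, so one latent coordinate is spare. Take a continuous $\kappa_0:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\varepsilon]$ and to $0$ on $[2\varepsilon,\infty)$. Let $\kappa(\mathbf X)$ be the sum, over all coordinates, of $\kappa_0$ applied to the distance from the walls. Then

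$$G_r\subset\{\kappa\le a-1\}\subset U .$$

Suppose the encoder $(AH,\kappa)$ agrees at $\mathbf X'\in(G\cap E^+)_r$ and $\mathbf Y'\in E^-_r$. Both points then lie in $U$, so $H(\mathbf X')=H(\mathbf Y')$, contradicting Lemma 1(i). Hence some decoder has robust error at most $\mu(E^+\setminus G)$. By symmetry, another has error at most $\mu(E^-\setminus G)$. One of these numbers is at most $\frac12(1-\mu(G))$.

(iii) Use the same $d$ random shifts for all $n$ points, together with the second map in (1). Each coordinate is still exposed with probability $p'$. By Markov's inequality, some choice has $1-\mu(G)\le ndp'/a$. Finally, $p\le4\lambda$ and $a\ge M/2$.

Part (iv) needs a different partition, and is proved in Appendix A. ∎

## 3 Reduction to a query problem

We now pass to a problem in which one map encodes the data and only the decoder is told which question to answer.

Fix positive integers $D,N,L,m$ with $m\le D$. Let $\mathbb T=\mathbb R/2L\mathbb Z$, and let $\Lambda=(\mathbb Z/2L\mathbb Z)^D\subset\mathbb T^D$. For $I\subset[D]=\{1,\dots,D\}$, the box $[0,l]^I$ has zero coordinates outside $I$. Sums are taken in $\mathbb T^D$.

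**Definition 3 (Query problem).** A *sample* is a triple $(\mathbf u,S,\eta)$, where $\mathbf u\in\Lambda$, $S$ is an $m$-element subset of $[D]$, and $\eta\in\{0,1\}^S$. Its *query* is $q=(S,\mathbf u_S-N\eta)$, and its *answer* is $(-1)^{|\eta|}$, where $|\eta|=\sum_j\eta_j$.

A *strategy of dimension $M$* consists of a continuous map $\Psi:\mathbb T^D\to\mathbb R^M$ and a function $\rho_q:\mathbb R^M\to\mathbb R$ for each query. A subset of $\mathbb T^D$ is *correct* for the sample if $(-1)^{|\eta|}\rho_q\circ\Psi$ is positive everywhere on it.

The *error* of the strategy is the probability, for a uniformly random sample, that $\mathbf u+[0,1]^{[D]\setminus S}$ is not correct. Let $\mathcal E(M)$ be the least error of a strategy of dimension $M$.

### 3.1 Relationship with communication complexity

The query reveals two candidate values, $N$ apart, for each coordinate in $S$. For $m=1$ the decoder must say which value occurred. This is a continuous relative of the index problem [10]. For larger $m$ the decoder must report a parity, as in the XOR random access codes of [1]. Our messages have infinite precision, so the information-theoretic bounds for those problems do not apply.

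### 3.2 Properties of strategies

Fix a strategy. For $0\le i\le D-m$, draw a uniform sample and a uniform $i$-element set $I\subset[D]\setminus S$, and put

$$\pi_i=\Pr\big[\mathbf u+[0,N]^I\text{ is not correct}\big].$$

The numbers $\pi_i$ are nondecreasing in $i$. The next lemma is the comparison described in Section 1.1. It uses a lattice form of the classical concavity of parallel volume on the line.

**Lemma 2 (From small cubes to large faces).** The error of the strategy is at least $\mathbb E\,\pi_J$, where $J\sim\mathrm{Bin}(D-m,1/N)$.

*Proof.* Condition on $S$, $\eta$ and $\mathbf u_S$. This fixes the query and the answer, and so it fixes the set $B\subset\mathbb T^D$ on which $(-1)^{|\eta|}\rho_q\circ\Psi\le0$. For nonnegative integers $\mathbf l=(l_j)_{j\notin S}$, let

$$\psi(\mathbf l)=\Pr\Big[\mathbf u+\prod_{j\notin S}[0,l_j]\text{ meets }B\Big].$$

We claim that $\psi$ is concave in each $l_j$ separately. Condition also on every coordinate of $\mathbf u$ except $u_j$. The event now says that the arc $[u_j,u_j+l_j]$ meets a fixed set $B'\subset\mathbb T$. When $l_j$ increases from $l$ to $l+1$, its probability increases by

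$$\Pr\big[\,[v-l,v]\cap B'=\varnothing,\ \ [v,v+1]\cap B'\ne\varnothing\,\big],$$

where $v=u_j+l$ is uniform in $\mathbb Z/2L\mathbb Z$. This is nonincreasing in $l$, which proves the claim. Consequently,

$$\psi(\dots,1,\dots)\ge\Big(1-\frac1N\Big)\psi(\dots,0,\dots)+\frac1N\,\psi(\dots,N,\dots).$$

Applying this to each coordinate in turn gives $\psi(1,\dots,1)\ge\mathbb E\,\psi(N\mathbf 1_I)$, where $I$ contains each $j\notin S$ independently with probability $1/N$. Now remove the conditioning. ∎

To estimate $\pi_i$, we group faces into larger cubes. Given $\mathbf v\in\Lambda$ and $T\subset[D]$, put

$$\Psi_{\mathbf v,T}(\mathbf t)=\Psi(\mathbf v+N\mathbf t),\qquad\mathbf t\in[0,1]^T .$$

A face of $[0,1]^T$ has the form $F=\zeta+[0,1]^I$, where $\zeta\in\{0,1\}^T$ vanishes on $I$. We say that $F$ is *correct for $(S,\eta)$* if $\mathbf u+[0,N]^I$ is correct for the sample $(\mathbf u,S,\eta)$, where $\mathbf u=\mathbf v+N\zeta$. Two faces are disjoint exactly when some coordinate is identically $0$ on one and identically $1$ on the other.

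**Lemma 3 (Opposite faces).** Let $F_0,F_1$ be faces of $[0,1]^T$ on which coordinate $j$ equals $0$ and $1$ respectively. Let $S\cap T=\{j\}$. Let $\eta^0,\eta^1\in\{0,1\}^S$ agree away from $j$, with $\eta^0_j=0$ and $\eta^1_j=1$. If $F_0$ is correct for $(S,\eta^0)$ and $F_1$ is correct for $(S,\eta^1)$, then their images under $\Psi_{\mathbf v,T}$ are disjoint.

*Proof.* Both samples have the query $q=(S,\mathbf v_S-N\eta^0)$, and their answers are opposite. Thus $\rho_q$ is positive on one image and negative on the other. ∎

### 3.3 Reduction lemma

From now on $N=\lceil1/(2\lambda)\rceil$, so that $2\le N\le1/\lambda$. The following proof adapts three ideas of [19]: placing the points in disjoint cubes, reserving some points as labels, and exploiting the limited dependence of a Janossy sum on those labels.

**Lemma 4 (Reduction to the query problem).**

(i) $R_k(M,\lambda)\ge R_k^{\rm ind}(M,\lambda)$.

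(ii) If $D=d(n-1)$, then $R_1^{\rm ind}(M,\lambda)\ge\mathcal E(M)-mN/L$.

(iii) If $D=d(n-b)$ and there are at most $2^b$ queries, then
$$R_k^{\rm ind}(M,\lambda)\ge\mathcal E\big((b+1)^{k-1}M\big)-mN/L .$$

*Proof.* (i) Take a task with margin $h$, so that $h\le1$. Choose $n$ cubes in $K$ of a common side $\varepsilon$, at mutual distance at least $\varepsilon$. Move the $i$-th point into the $i$-th cube by scaling and translation. Then close the classes under permutations and symmetrize the measure.

The result is an invariant task with margin $\varepsilon h$. A Janossy network for it restricts, on the product of the cubes, to an indexed network for the original task. The robust error of this restriction is no larger.

(ii), (iii) We may assume $mN<L$. We construct a finite task in a large cube, which is then rescaled to $K^n$. Rescaling preserves $\lambda$.

*The task.* Let $\omega:\mathbb T\to[0,L]$ be the distance from $0$, applied to vectors coordinatewise. It is $1$-Lipschitz. Call a query $(S,\mathbf z)$ *regular* if $|\omega(z_j+N)-\omega(z_j)|=N$ for all $j\in S$. This can fail at $j$ only if the open arc $(z_j,z_j+N)$ contains $0$ or $L$. So a random sample has an irregular query with probability at most $mN/L$.

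Give each query a code $\chi(q)$, with distinct codes at distance at least $N$. In (ii) the code is a single point. In (iii) assign distinct strings $\mathbf c\in\{0,1\}^b$ to the queries, and let the code consist of the $b$ points $Nc_1\mathbf 1,\dots,Nc_b\mathbf 1$. To a sample with regular query $q$, associate the input

$$\mathbf X=\Big(\omega\big(\mathbf u+\tfrac12\mathbf 1_{[D]\setminus S}\big),\ \chi(q)\Big).$$

Its class is the answer of the sample. Let $\mu$ be its law, conditioned on regularity.

Two such inputs with opposite answers have either different queries, or the same query and different $\eta$. In both cases they are at distance at least $N$. So the task has margin $N$, and the perturbation radius is $\lambda N\ge\frac12$. The allowed perturbations of $\mathbf X$ therefore include $(\omega(\mathbf t),\chi(q))$ for every $\mathbf t\in\mathbf u+[0,1]^{[D]\setminus S}$.

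*The strategy.* It remains to write each network $f$ in the form

$$f(\omega(\mathbf t),\chi(q))=\rho_q(\Psi(\mathbf t)).$$

The robust error of $f$ is then at least the error of this strategy minus $mN/L$.

In (ii), let $\Psi$ be the sum of the first $n-1$ encoders, and let $\rho_q(\mathbf w)=\rho(\mathbf w+\phi_n(\chi(q)))$.

In (iii), each summand that depends on $\mathbf t$ involves at most $k-1$ code points. It is therefore a multilinear polynomial in $\mathbf c$ of degree at most $k-1$, with coefficients continuous in $\mathbf t$. So the pooled vector equals

$$\Theta(\mathbf c)+\sum_{Q\subset[b],\ |Q|\le k-1}\Psi_Q(\mathbf t)\prod_{i\in Q}c_i$$

for some function $\Theta$ and continuous maps $\Psi_Q:\mathbb T^D\to\mathbb R^M$. Take $\Psi=(\Psi_Q)_Q$, which has dimension at most $(b+1)^{k-1}M$. Together with $q$, it determines the pooled vector. ∎

## 4 Main Results

We state the lower bounds for indexed networks. By Lemma 4(i), all of them also hold for the permutation-invariant architectures.

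### 4.1 Statement of the bounds

**Theorem 1 (Threshold).** For every $M\ge1$,

$$R_1^{\rm ind}(M,\lambda)\ge\frac12-\frac{M}{\lambda nd}.$$

If $b=\lceil\log_2(2n^2d^2)\rceil$ is at most $n/2$, then for every $k$,

$$R_k^{\rm ind}(M,\lambda)\ge\frac12-\frac{3(b+1)^{k-1}M}{\lambda nd}.$$

Error at most $1/2$ is always available from a constant classifier.

**Theorem 2 (Rate).** If $1\le M\le d(n-1)-3$, then

$$\min\Big\{\frac14,\ \Big(\frac{\lambda nd}{2^{16}M}\Big)^{\lceil M/2\rceil}\Big\}\ \le\ R_1^{\rm ind}(M,\lambda)\ \le\ \Big(\frac{22\,\lambda nd}{M}\Big)^{\lceil M/2\rceil}.$$

**Theorem 3 (Limit law).** Fix $M\ge1$ and $\tau>0$, and put $P=\Pr[\mathrm{Poisson}(\tau)\ge\lceil M/2\rceil]$. Let $n\to\infty$, with $d$ and $\lambda$ varying so that $2\lambda nd\to\tau$. If $M$ is even, then

$$R_1^{\rm ind}(M,\lambda)\longrightarrow P/2 .$$

If $M$ is odd, then every limit point lies in $[P/2,P]$.

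For large $\tau$, the limiting error thus falls from nearly $1/2$ to nearly $0$ around $M=2\tau\approx4\lambda nd$, in a window of width of order $\sqrt\tau$.

**Corollary 1 (Robust embedding dimension).** For $0<\delta<1/2$,

$$\Big(\frac12-\delta\Big)\lambda nd\le M_{\rm rob}(1,\lambda,\delta)\le\Big\lceil\frac{8\lambda nd}{\delta}\Big\rceil .$$

The upper bound holds for every arity $k$. If $b\le n/2$, so does the lower bound after division by $3(b+1)^{k-1}$.

*Proof.* The lower bounds follow from Theorem 1 and Lemma 4(i). The upper bound is Proposition 1(iii). It extends to arity $k$ by using the encoder $(\mathbf x_1,\dots,\mathbf x_k)\mapsto n^{1-k}\phi(\mathbf x_1)$. ∎

**Corollary 2 (Deep Sets).** If $1\le M\le d(n-1)-3$, then

$$\min\Big\{\frac14,\ \Big(\frac{\lambda nd}{2^{16}M}\Big)^{\lceil M/2\rceil}\Big\}\ \le\ R_1(M,\lambda)\ \le\ \Big(\frac{C_d\,\lambda n}{M}\Big)^{\lceil M/2\rceil}.$$

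*Proof.* Combine Theorem 2, Lemma 4(i) and Proposition 1(iv). ∎

### 4.2 Proof of Theorem 1

Take $m=1$ and fix a strategy of dimension $M$. A *marked face* of $[0,1]^T$ is a face $\zeta+[0,1]^I$ together with an index $j\in T\setminus I$. Call it correct if the face is correct for $S=\{j\}$ and $\eta_j=\zeta_j$.

Fix $i<s\le D$. Choose $\mathbf v\in\Lambda$, an $s$-element set $T$, and a marked $i$-dimensional face of $[0,1]^T$, all uniformly. Then $(\mathbf v+N\zeta,\{j\},\zeta_j)$ and $I$ have the joint distribution used to define $\pi_i$. Hence

$$\pi_i\ge\min_{\mathbf v,\ |T|=s}\big(\text{fraction of marked $i$-faces of $[0,1]^T$ that are incorrect}\big).\tag{2}$$

Take $s=i+1$, so that the marked faces are the $2(i+1)$ facets. We claim that at most $M$ directions have both of their facets correct.

Otherwise, take a face spanned by $M+1$ such directions. Its boundary is an $M$-sphere. By the Borsuk–Ulam theorem, $\Psi_{\mathbf v,T}$ agrees at two centrally opposite points of this sphere. They lie on opposite facets in one of the chosen directions, contradicting Lemma 3.

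So at least $i+1-M$ facets are incorrect, and (2) gives $\pi_i\ge\frac12\big(1-\frac M{i+1}\big)$. For $J\sim\mathrm{Bin}(D-1,1/N)$ we have

$$\mathbb E\frac1{J+1}=\frac ND\Big(1-\Big(1-\frac1N\Big)^D\Big)\le\frac ND .$$

Lemma 2 now yields, for every $L$,

$$\mathcal E(M)\ge\frac12-\frac{MN}{2D}.\tag{3}$$

For the first bound, apply Lemma 4(ii) and let $L\to\infty$. Then use $D\ge nd/2$ and $N\le1/\lambda$.

For the second, take $L=D=d(n-b)\ge nd/2$. There are $2D^2\le2^b$ queries. With $M'=(b+1)^{k-1}M$, Lemma 4(iii) and (3) give

$$R_k^{\rm ind}(M,\lambda)\ge\frac12-\frac{M'N}{2D}-\frac ND\ge\frac12-\frac{3M'}{\lambda nd}.\qquad∎$$

### 4.3 Proof of Theorem 2

The preceding argument finds incorrect faces only in dimension $M$ and above. To reach dimension $a$, we use a cubical form of the van Kampen–Flores theorem. Its proof is an instance of the constraint method of [3].

**Lemma 5.** Every continuous map $\Psi:[0,1]^{2a+2}\to\mathbb R^{2a}$ sends two disjoint $a$-dimensional faces to intersecting sets.

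*Proof.* Let $\Delta$ denote the distance from the union of the $a$-faces. For $\mathbf t$ in the boundary of $[-1,1]^{2a+2}$, let $\mathbf t^+$ be its coordinatewise positive part, and let $\mathbf t^-=(-\mathbf t)^+$. This boundary is a $(2a+1)$-sphere. Applying Borsuk–Ulam to $\mathbf t\mapsto(\Psi(\mathbf t^+),\Delta(\mathbf t^+))$ gives a point with

$$\Psi(\mathbf t^+)=\Psi(\mathbf t^-),\qquad\Delta(\mathbf t^+)=\Delta(\mathbf t^-).$$

Some $j$ has $|t_j|=1$. So $\mathbf t^+$ and $\mathbf t^-$ together have at most $2a+1$ coordinates in $(0,1)$. One of them has at most $a$ such coordinates, and hence $\Delta$ vanishes at both. The two points lie on opposite facets in direction $j$, and each lies in an $a$-face of its facet. ∎

Again take $m=1$, and let $D=d(n-1)$. The hypothesis gives $D\ge2a+2\ge4$. Regard $\mathbb R^M$ as a subspace of $\mathbb R^{2a}$. By Lemmas 3 and 5, every cube with $|T|=2a+2$ has an incorrect marked $a$-face. The number of its marked $a$-faces is

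$$\binom{2a+2}a\,2^{a+2}(a+2)\le4^a\cdot8^a\cdot3^a=96^a .$$

Thus $\pi_a\ge96^{-a}$ by (2).

If $D/N\ge2M$, then $\mathcal E(M)\ge1/4$ by (3). Otherwise $D/N<4a$. Since $(1-1/N)^N\ge1/4$, Lemma 2 gives

$$\mathcal E(M)\ge96^{-a}\binom{D-1}aN^{-a}\Big(1-\frac1N\Big)^{D}\ge\Big(\frac{D-1}{96\cdot256\,aN}\Big)^a\ge\Big(\frac{\lambda nd}{2^{16}M}\Big)^a .$$

The last step uses $D-1\ge3nd/8$, $a\le M$ and $N\le1/\lambda$. Applying Lemma 4(ii) and letting $L\to\infty$ proves the lower bound.

The upper bound follows from Proposition 1(i), because

$$\Pr[\mathrm{Bin}(nd,p)\ge a]\le\Big(\frac{e\,nd\,p}a\Big)^a\le\Big(\frac{8e\,\lambda nd}M\Big)^a.\qquad∎$$

### 4.4 Proof of Theorem 3

We must improve $\pi_a\ge96^{-a}$ to $\pi_a\ge\frac12-o(1)$. The first ingredient is a version of Lemma 5 that survives the removal of almost all faces.

**Lemma 6 (Collisions in dense families).** For every $a\ge1$ and $\gamma\in(0,1)$, there are an integer $s$ and a nonempty family $\mathcal F$ of $a$-faces of $[0,1]^s$ with the following property. For every continuous $\Psi:[0,1]^s\to\mathbb R^{2a}$, every subfamily of at least $\gamma|\mathcal F|$ faces contains two disjoint faces with intersecting images.

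The proof is in Appendix B. The second ingredient is to ask for the parity of many coordinates. A strategy then gains little by concentrating on a few favored coordinates.

**Lemma 7.** Let $s$ be as in Lemma 6, let $D\ge m+s$, and put $\epsilon=m(m+s)/(D-a)$. Every strategy of dimension at most $2a$ satisfies

$$\pi_a\ge\frac12-\gamma-\frac s{\sqrt m}-2\epsilon .$$

*Proof.* **Step 1: one queried coordinate has little influence.** Fix $\mathbf u\in\Lambda$ and an $a$-element set $I$. Let $\xi_l=(j_l,\eta_l)$, for $l=1,\dots,m$, be independent and uniform in $([D]\setminus I)\times\{0,1\}$. When the $j_l$ are distinct, these pairs specify a set $S$ and a vector $\eta\in\{0,1\}^S$.

Let $g(\xi_1,\dots,\xi_m)=1$ if the $j_l$ are distinct and $\mathbf u+[0,N]^I$ is correct for $(\mathbf u,S,\eta)$. Let $g=0$ otherwise. Put

$$\alpha=\mathbb Eg,\qquad\alpha(\xi)=\mathbb E[g\mid\xi_1=\xi].$$

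Since $g$ is symmetric, the functions $\alpha(\xi_l)-\alpha$ are the projections of $g-\alpha$ onto $m$ mutually orthogonal subspaces. Bessel's inequality gives $m\operatorname{Var}\alpha(\xi_1)\le\operatorname{Var}g\le1/4$. Hence

$$\mathbb E_\xi|\alpha(\xi)-\alpha|\le\frac1{2\sqrt m}.\tag{4}$$

The $j_l$ fail to be distinct with probability at most $\epsilon$. Averaging over uniform $\mathbf u$ and $I$ therefore gives

$$1-\pi_a\le\mathbb E\alpha+\epsilon.\tag{5}$$

**Step 2: few faces of a cube are reliable.** Fix $\mathbf v\in\Lambda$ and an injection $[s]\to[D]$ with image $T$. Use the injection to regard $\mathcal F$ as a family of faces of $[0,1]^T$. For $F=\zeta+[0,1]^I\in\mathcal F$, write $g_F$, $\alpha_F$ and $\alpha_F(\xi)$ for the quantities of Step 1 with $\mathbf u=\mathbf v+N\zeta$. Call $F$ *reliable* if

$$\alpha_F(\xi)>\tfrac12+\epsilon\qquad\text{for all }\xi\in(T\setminus I)\times\{0,1\}.$$

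Let $F_0,F_1$ be disjoint reliable faces, ordered so that some coordinate $j$ is $0$ on $F_0$ and $1$ on $F_1$. Draw $\xi_2,\dots,\xi_m$ independently and uniformly from $([D]\setminus T)\times\{0,1\}$. For either face, this is the distribution of Step 1 conditioned on an event of probability at least $1-\epsilon$. So each of the events

$$g_{F_0}((j,0),\xi_2,\dots,\xi_m)=1,\qquad g_{F_1}((j,1),\xi_2,\dots,\xi_m)=1$$

has probability greater than $1/2$, and some outcome satisfies both. By Lemma 3, the images of $F_0$ and $F_1$ under $\Psi_{\mathbf v,T}$ are disjoint. It follows from Lemma 6 that fewer than $\gamma|\mathcal F|$ faces are reliable.

**Step 3: averaging.** Every $F\in\mathcal F$ satisfies

$$\alpha_F\le\mathbf 1[F\text{ is reliable}]+\frac12+\epsilon+\sum_{\xi\in(T\setminus I)\times\{0,1\}}|\alpha_F(\xi)-\alpha_F| .$$

Choose $\mathbf v$, the injection and $F\in\mathcal F$ independently and uniformly. Then $(\mathbf u,I)$ is uniform. Given $(\mathbf u,I)$, the set $T\setminus I$ is a uniform $(s-a)$-element subset of $[D]\setminus I$. By (4), the last sum has expectation at most $s/\sqrt m$. Thus

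$$\mathbb E\alpha\le\gamma+\frac12+\epsilon+\frac s{\sqrt m},$$

and (5) finishes the proof. ∎

To prove the theorem, fix $\gamma$ and $m$, and take $D=d(n-1)$ with $n$ large. Since $\pi_i$ is nondecreasing, Lemma 2 bounds the error of a strategy below by $\pi_a\Pr[J\ge a]$. The estimate in Lemma 7 does not depend on $L$. Applying Lemma 4(ii) and letting $L\to\infty$ gives

$$R_1^{\rm ind}(M,\lambda)\ge\Big(\frac12-\gamma-\frac s{\sqrt m}-2\epsilon\Big)\Pr\big[\mathrm{Bin}(D-m,1/N)\ge a\big].$$

As $n\to\infty$, we have $\epsilon\to0$, $N\to\infty$ and $(D-m)/N\to\tau$. So the binomial probability tends to $P$. Letting $m\to\infty$ and then $\gamma\to0$ shows that the lower limit is at least $P/2$.

Finally, $ndp\to\tau$. By Proposition 1(i) and (ii), the upper limit is at most $P$ for every $M$, and at most $P/2$ for even $M$. ∎

## 5 Conclusion

The topological obstruction behind embedding dimension lower bounds has a cost that can be measured by robust error. For Deep Sets, a constant robust advantage over chance requires dimension of order $1+\lambda nd$. At a fixed dimension $M\le d(n-1)-3$, the error decays like $\lambda^{\lceil M/2\rceil}$. For indexed Deep Sets of even dimension, a shifted grid, a generic projection and one counter are asymptotically optimal.

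Several gaps remain. For odd $M$, Theorem 3 determines the limiting error only within a factor of two. For Deep Sets with a shared encoder, we prove only the lower half of the limit law, and the constant in the upper bound of Corollary 2 is exponential in $d$. The difficulty is that one cell boundary can pass close to many points of a cloud at once.

For $k\ge2$, we do not know whether the logarithmic factors in Corollary 1 are necessary, or what the correct power of $\lambda$ is. Finally, all our bounds concern worst-case tasks and the maximum norm. Euclidean perturbations would need a replacement for Lemma 2.

## Appendix A: Proof of Proposition 1(iv)

If $\lambda>1/24$, the claimed bound exceeds $1$, because $M\le nd$. So assume $r\le h/24$. We use a randomly weighted Voronoi partition, in the spirit of [16].

Let $V=K\cap\frac h8\mathbb Z^d$, and let the weights $\theta_v$, for $v\in V$, be independent and uniform in $[0,h/8]$. Define

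$$w_v(\mathbf x)=\theta_v-\|\mathbf x-v\|,\qquad w(\mathbf x)=\max_vw_v(\mathbf x),\qquad V(\mathbf x)=\{v:w_v(\mathbf x)>w(\mathbf x)-3r\}.$$

Every point of $K$ is within $h/8$ of $V$, so $w\ge-h/8$. Each $v\in V(\mathbf x)$ therefore satisfies

$$\|\mathbf x-v\|\le h/4+3r\le3h/8 .$$

Let $\beta_v(\mathbf x)$ be $\max\{0,\,w_v(\mathbf x)-w(\mathbf x)+r\}$, normalized to have sum one. Each set $\{\beta_v>0\}$ has diameter at most $3h/4<h-2r$, so this partition is fine. The functions $w_v$ and $w$ are $1$-Lipschitz. Hence $\beta(\mathbf x')$ is supported in $V(\mathbf x)$ whenever $\|\mathbf x'-\mathbf x\|\le r$.

For an input $\mathbf X$, let $\Gamma(\mathbf X)$ be the graph on $V$ that joins two sites when they lie in a common set $V(\mathbf x_i)$. Pick any $v_i\in V(\mathbf x_i)$, and let $\mathbf e_v$ denote the standard basis of $\mathbb R^V$. For every perturbation $\mathbf X'$ of $\mathbf X$,

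$$H(\mathbf X')=\sum_i\beta(\mathbf x'_i)\ \in\ \sum_i\mathbf e_{v_i}+\operatorname{span}\{\mathbf e_u-\mathbf e_v:\ uv\in\Gamma(\mathbf X)\}.$$

The dimension of this affine space is the largest number of edges in a forest of $\Gamma(\mathbf X)$, and only finitely many such spaces occur.

Let $G$ be the set of $\mathbf X\in E^+\cup E^-$ for which $\Gamma(\mathbf X)$ contains no forest with $a$ edges. It is compact, because containing a given edge is an open condition. Lemma 1 gives a Deep Sets network with robust error at most $1-\mu(G)$.

Now fix $\mathbf X\in E^+\cup E^-$. Each edge of $\Gamma(\mathbf X)$ comes from a pair $(i,\{u,v\})$ with $u$ and $v$ within $3h/8$ of $\mathbf x_i$. There are at most $49^dn$ such pairs. A pair produces an edge only if $|w_u(\mathbf x_i)-w_v(\mathbf x_i)|<3r$, which confines $\theta_u-\theta_v$ to a fixed interval of length $6r$.

Consider $a$ pairs whose edges form a forest. Root each tree and reveal the weights outward from the roots. This shows that all $a$ constraints hold with probability at most $(48\lambda)^a$. Therefore

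$$\Pr[\mathbf X\notin G]\le\binom{49^dn}a(48\lambda)^a\le\Big(\frac{96e\cdot49^d\lambda n}M\Big)^a\le\Big(\frac{C_d\lambda n}M\Big)^a .$$

By Fubini's theorem, some choice of weights gives the same bound for $1-\mu(G)$. ∎

## Appendix B: Proof of Lemma 6

We use two published results. Here $K_5$ is the complete graph on five vertices.

- **Mader** [14]; see also [5, Chapter 7]. There is a constant $c_0$ such that every finite graph of average degree at least $c_0$ contains a subdivision of $K_5$.
- **Skopenkov** [18, Lemma 2 of the revised version], in his solution of a problem of Menger [12]. Every piecewise linear map $(K_5)^a\to\mathbb R^{2a}$ sends two disjoint closed cells of the product to intersecting sets.

The second statement extends to continuous maps. Indeed, disjointness of finitely many pairs of compact images would persist under a close piecewise linear approximation.

Let $\mathcal Q_s$ be the edge set of the cube $[0,1]^s$. We claim that $s_1,\dots,s_a$ can be chosen so that every subset of $\mathcal Q_{s_1}\times\dots\times\mathcal Q_{s_a}$ of density at least $\gamma$ contains a product $\Gamma_1\times\dots\times\Gamma_a$, where each $\Gamma_i$ is the edge set of a subdivision of $K_5$. We use a slicing induction of the kind in [7].

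For $a=1$, the subset is a graph of average degree at least $\gamma s_1$. So any $s_1\ge c_0/\gamma$ works.

For $a>1$, choose $s_1,\dots,s_{a-1}$ for density $\gamma/2$. Let $C$ be the number of products of $a-1$ subdivisions in those factors. At least a fraction $\gamma/2$ of the edges in $\mathcal Q_{s_a}$ have a slice of density at least $\gamma/2$, and each such slice contains one of these products. So one product is shared by at least a fraction $\gamma/(2C)$ of the edges in $\mathcal Q_{s_a}$. If $s_a\ge2Cc_0/\gamma$, these edges contain a subdivision of $K_5$. This proves the claim.

Put $s=s_1+\dots+s_a$, and let $\mathcal F$ consist of the faces $e_1\times\dots\times e_a$ with $e_i\in\mathcal Q_{s_i}$. A subfamily of density at least $\gamma$ contains a product $\Gamma_1\times\dots\times\Gamma_a$, whose union is a subdivided copy of $(K_5)^a$. By Skopenkov's theorem, $\Psi$ agrees at two points lying in disjoint cells of $(K_5)^a$.

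In some factor $i$, the two points project into disjoint cells of $K_5$. Any two disjoint cells of $K_5$ lie in two disjoint edges of $K_5$. So these projections lie on vertex-disjoint paths of $\Gamma_i$, and hence in disjoint edges of $\Gamma_i$. In each other factor, choose any edges of the subdivision containing the two projections. The resulting two faces belong to the subfamily, are disjoint, and have intersecting images. ∎
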